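# What C-type multipliers measure: metric regularity in dimension $k$ and minimax values under complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity results for programs with complementarity constraints come in an M-type and a C-type version. For the optimal value, the C-type version assumes more and concludes less. We ask what it measures. Call the *index* of a C-type multiplier the number of pairs at which it violates the M-type sign rule. For $C^1$ data we prove that nonzero singular multipliers of index at most $k$ are absent if and only if an error bound holds continuously along all $k$-dimensional families of points and perturbations. We compute the exact modulus and determine where this scale of conditions stops. The case $k=0$ is the Mordukhovich criterion. Under a boundedness assumption, the same condition is necessary and sufficient for the minimax values over $k$-dimensional families to be Lipschitz continuous for all $C^1$-close systems, and multipliers of index at most $k$ estimate their Clarke subgradients. We apply this to bounded bilevel programs with a convex, Slater regular lower level and an upper-level objective that is quasiconvex in the follower's variable. There the M-type qualification of the KKT reformulation makes the persistent cohomology of the two-level value function Lipschitz stable, although the function may be discontinuous.

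**Keywords.** Complementarity constraints, C-stationarity, Metric regularity, Minimax value, Two-level value function, Sensitivity analysis

**AMS subject classifications.** 49J35, 49J53, 90C31, 90C33

## 1. Introduction

We study the feasible solution map

$$S^c(x):=\{y\in\mathbb R^m\mid g(x,y)\le0,\ h(x,y)=0,\ 0\le G(x,y)\perp H(x,y)\ge0\}\tag{1.1}$$

of a mathematical program with complementarity constraints (MPCC). Here $x\in\mathbb R^n$, the maps $g,h$ take values in $\mathbb R^a,\mathbb R^b$, and $G,H$ take values in $\mathbb R^d$. These maps and the objective $F$ are continuously differentiable.

On their way to two-level value functions, Dempe, Mordukhovich and Zemkoho [5] analyze $\mu^c(x):=\min\{F(x,y)\mid y\in S^c(x)\}$ twice. Under an M-type qualification they obtain the Lipschitz-like property of $S^c$ and, given inner semicompactness of the optimal solutions, an estimate of $\partial\mu^c$ by M-type multipliers [5, Theorems 3.1, 3.2]. Under the stronger C-type qualification they obtain the same Lipschitz-like property and a larger estimate [5, Theorems 3.6, 3.7]. This raises the question treated here: *which sensitivity information is carried by C-type multipliers and missed by M-type ones?*

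Consider the system $0\le u\perp v\ge0$, $x\le u+v\le2$. At $x=0$ it satisfies the M-type qualification but not the C-type one. Its feasible set is an arc for $x\le0$ and breaks in two for $x>0$. Each feasible point can follow the parameter, but a feasible path cannot. We show that the whole gap between the two qualifications is of this nature, and that it is graded by dimension.

Let $(Q_k)$ exclude the nonzero singular C-type multipliers that violate the M-type sign rule in at most $k$ pairs. Thus $(Q_0)$ and $(Q_d)$ are the two qualifications of [5]. Our results are as follows.

- $(Q_k)$ holds if and only if every continuous $k$-dimensional family of nearly feasible points of the canonically perturbed system can be corrected continuously, with a linear error bound. The best constant is an explicit bound on multipliers (Theorem 3.2).
- $(Q_r)$ already implies $(Q_d)$ for $r=m-b-d\ge0$. So does $(Q_{\lceil r/2\rceil})$ if no component of $g$ is active. Both thresholds are sharp (Theorem 3.6).
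- For locally uniformly bounded $S^c$, condition $(Q_k)$ yields Lipschitz continuity and a subgradient estimate for $k$-dimensional minimax values, such as mountain pass levels when $k=1$ (Theorem 4.1). It is necessary if continuity is to survive small $C^1$ changes of the constraints (Theorem 4.2).
- Under the convexity, boundedness and M-type assumptions (B1)–(B3) of Section 5, the sublevel topology of the two-level value function depends in a Lipschitz way on the data (Theorem 5.2). The lower-level solution map need not be Lipschitz-like.

The sensitivity theory of MPCCs in [5, 9, 10, 14] concerns minimal values, which is the case $k=0$. C-stationarity goes back to Scheel and Scholtes [19]. Jongen, Rückmann and Shikhman [11] discovered its topological role. Our index is the biactive part of their C-index, defined at nondegenerate points under MPEC-LICQ; see also Ralph and Stein [18]. We need neither linear independence nor nondegeneracy. In [12] the C-type qualification is linked to topological stability of the feasible set, which is proved there under a stronger condition.

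Continuous selections are known for metrically regular maps with convex-valued inverse [6] and for Lipschitz equations under Clarke's rank condition [2]. The latter result is close to the sufficiency part of our endpoint $k=d$. Grading by dimension has precedents in Michael's selection theorem [16] and in the truncated microsupport of sheaves [13], although we use neither result. We know of no earlier criterion for $0<k<d$, and of no sensitivity estimate for minimax values of MPCCs without nondegeneracy.

Section 2 fixes notation. Section 3 proves the criterion, Section 4 treats minimax values, and Section 5 treats bilevel programs.

## 2. Background material

Put $E:=\mathbb R^a\times\mathbb R^b\times(\mathbb R^2)^d$ and

$$\psi:=(g,h,(G_i,H_i)_{i=1}^d),\qquad \mathcal C:=\{(u,v)\in\mathbb R^2_+\mid uv=0\},\qquad\Lambda:=\mathbb R^a_-\times\{0\}\times\mathcal C^d.$$

Then $S^c(x)=\{y\mid\psi(x,y)\in\Lambda\}$. We write points of $E$ as $p=(p^g,p^h,(u_i,v_i)_i)$ and multipliers as $w=(\alpha,\beta,(\gamma_i,\zeta_i)_i)$. Norms without a subscript are Euclidean. The *natural residual*

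$$\rho(p):=\max_{i,j}\{0,\ p^g_j,\ |p^h_j|,\ |\min(u_i,v_i)|\}$$

vanishes exactly on $\Lambda$ and is 1-Lipschitz for $\|\cdot\|_\infty$.

The *index* of $w$ is $\operatorname{ind}w:=\#\{i\mid\gamma_i>0,\ \zeta_i>0\}$. For $p\in\Lambda$ and an integer $k\ge0$, let $N^k(p)$ be the cone of all $w$ with

$$\alpha\ge0,\quad\alpha_jp^g_j=0,\quad\gamma_iu_i=\zeta_iv_i=0,\quad\gamma_i\zeta_i\ge0\quad\text{for all }i,j,\qquad\operatorname{ind}w\le k.$$

The map $N^k$ has a closed graph. The cone $N^0(p)$ is the limiting normal cone to $\Lambda$ and describes M-type multipliers. For $k\ge d$ we get all C-type multipliers.

At a feasible point $(x,y)$, call $w$ *singular* if $\nabla_y\psi(x,y)^\top w=0$, and consider the condition

$$(Q_k)\qquad\text{the only singular vector in }N^k(\psi(x,y))\text{ is }w=0.$$

Conditions $(Q_0)$ and $(Q_d)$ are $(A^1_3)$ and $(A^2_3)$ of [5].

We use the Poincaré–Miranda theorem: a continuous map $[-1,1]^j\to\mathbb R^j$ has a zero if, for each $i$, its $i$th component has the sign of $\xi_i$ on the faces $\xi_i=\pm1$.

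All parameter spaces $\Xi$ are separable metric spaces. The inequality $\dim\Xi\le k$ means that each finite open cover has an open shrinking in which no point lies in more than $k+1$ sets. It passes to subspaces, and $\dim\mathbb R^k=k$; see [8]. Dimension enters our sufficiency proof only through the following general position lemma.

**Lemma 2.1** (weights with few fractional entries). *Let $\dim\Xi\le k$, and let $(A_i,B_i)$, $i=1,\dots,d$, be pairs of disjoint closed subsets of $\Xi$. There is a continuous $t:\Xi\to[0,1]^d$ with $t_i=1$ on $A_i$ and $t_i=0$ on $B_i$, such that each $t(\xi)$ has at most $k$ entries in $(0,1)$.*

*Proof.* The open sets $\Xi\setminus(\bigcup_{\sigma_i=0}A_i\cup\bigcup_{\sigma_i=1}B_i)$, $\sigma\in\{0,1\}^d$, cover $\Xi$. Take a subordinate partition of unity $(\chi_\sigma)$ with at most $k+1$ nonzero terms at each point. The map $t^0:=\sum_\sigma\chi_\sigma\sigma$ has the required values on $A_i$ and $B_i$. Its range lies in a finite union $P$ of polytopes of dimension at most $k$.

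The projections of $P$ onto $k+1$ coordinates are null sets. Hence some $c\in(0,1)^d$ shares at most $k$ coordinates with each point of $P$. By compactness there is $0<\delta<\min_i\min(c_i,1-c_i)$ such that, at each $\xi$, the inequality $|t^0_i(\xi)-c_i|<\delta$ holds for at most $k$ indices. Compose $t_i^0$ with a continuous function into $[0,1]$ that equals $0$ below $c_i-\delta$ and $1$ above $c_i+\delta$. $\square$

## 3. Metric regularity in dimension $k$

**Definition 3.1** ($k$-regularity). Let $Y\subset S^c(\bar x)$ be nonempty and compact. System (1.1) is *$k$-regular around $(\bar x,Y)$ with constant $\kappa>0$* if $\{\bar x\}\times Y\times\{0\}$ has a neighborhood $O\subset\mathbb R^n\times\mathbb R^m\times E$ with the following property. Whenever $\dim\Xi\le k$ and $(x,y,\vartheta):\Xi\to O$ is continuous, there is a continuous $\tilde y:\Xi\to\mathbb R^m$ such that, at every point of $\Xi$,

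$$\psi(x,\tilde y)+\vartheta\in\Lambda,\qquad\|\tilde y-y\|\le\kappa\,\rho(\psi(x,y)+\vartheta).\tag{3.1}$$

The infimum of such $\kappa$ is denoted by $\operatorname{reg}_k(\bar x,Y)\in[0,\infty]$.

Note that (3.1) leaves the feasible members of the family in place.

### 3.1. The criterion and the exact modulus

For $k=0$ the next theorem is the Mordukhovich criterion with its exact bound [17], specialized to (1.1).

**Theorem 3.2** (multiplier characterization of $k$-regularity). *For every $k\ge0$,*

$$\operatorname{reg}_k(\bar x,Y)=\sup\{\|w\|_1\mid y\in Y,\ w\in N^k(\psi(\bar x,y)),\ \|\nabla_y\psi(\bar x,y)^\top w\|\le1\}.\tag{3.2}$$

*In particular, the system is $k$-regular around $(\bar x,Y)$ if and only if $(Q_k)$ holds at $(\bar x,y)$ for all $y\in Y$.*

The proof replaces $\rho$ by convex majorants. For $t\in[0,1]^d$ let

$$q_t(p):=\max_{i,j}\{0,\ p^g_j,\ \pm p^h_j,\ -u_i,\ -v_i,\ t_iu_i+(1-t_i)v_i\}\ \ge\ \rho(p).$$

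Call $t$ *$\varepsilon$-adapted* to $p\notin\Lambda$ if it has at most $k$ entries in $(0,1)$, and

$$t_i=1\ \text{ when }v_i-u_i\ge\varepsilon\rho(p),\qquad t_i=0\ \text{ when }u_i-v_i\ge\varepsilon\rho(p).$$

In that case

$$t_iu_i+(1-t_i)v_i\le\min(u_i,v_i)+\varepsilon\rho(p),\qquad q_t(p)\le(1+\varepsilon)\rho(p).\tag{3.3}$$

**Lemma 3.3** (subgradients of the majorants). *Each $\bar p\in\Lambda$ has a neighborhood $V$ with the following property. If $p\in V\setminus\Lambda$, if $t$ is $\frac14$-adapted to $p$, and if $\|p'-p\|_\infty\le\rho(p)/4$, then every $w\in\partial q_t(p')$ satisfies $w\in N^k(\bar p)$ and $\|w\|_1=1$.*

*Proof.* The vector $w$ is a convex combination of the linear forms in $q_t$ that are active at $p'$. Since $q_t(p')\ge\frac34\rho(p)$, each active form is at least $\frac12\rho(p)$ at $p$. So the zero form is inactive, and the forms $\pm p^h_j$ are not both active. If $-u_i$ or $-v_i$ is active, then $t_iu_i+(1-t_i)v_i<0$ at $p$ by (3.3), so this form is inactive.

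No cancellation can therefore occur, and $\|w\|_1=1$. Moreover $\alpha\ge0$, and each $(\gamma_i,\zeta_i)$ lies in $\mathbb R^2_-$ or in $\mathbb R_+(t_i,1-t_i)$. This gives $\gamma_i\zeta_i\ge0$ and $\operatorname{ind}w\le k$.

Now let $V$ be small. If $\bar p^g_j<0$, then $p^g_j<0$, so $\alpha_j=0$. If $\bar u_i>0$, then $u_i>0$ and $u_i-v_i\ge\rho(p)$. Thus $-u_i$ is inactive and $t_i=0$, so $\gamma_i=0$. The case $\bar v_i>0$ is symmetric. $\square$

*Proof of Theorem 3.2.* Denote the supremum in (3.2) by $\kappa_k$. Since $Y$ is compact and $N^k$ has a closed graph, $\kappa_k<\infty$ exactly when $(Q_k)$ holds on $Y$.

*Step 1: choice of constants.* Let $\kappa>\kappa_k$. Pick $\delta>0$ such that $c:=1/\kappa+2\delta$ satisfies $c\kappa_k<1$. Write $p=\psi(x,y)+\vartheta$ and $A=\nabla_y\psi(x,y)$. Apply Lemma 3.3 and the continuity of $\nabla_y\psi$ at each point of $Y$. We obtain a compact neighborhood $O'$ of $\{\bar x\}\times Y\times\{0\}$ on which $\|A^\top w\|\ge c$ for all subgradients $w$ described in that lemma.

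Choose $M$ with $\|A^\top w\|\le M\|w\|_1$ on $O'$ for all $w$. Equivalently, $\|Az\|_\infty\le M\|z\|$ for all $z$. Then choose $\tau>0$ so small that $\tau M^2\le\frac14$, $\tau c<\kappa$, and

$$\|\psi(x,y+z)-\psi(x,y)-Az\|_\infty\le\delta\|z\|\quad\text{on }O'\text{ whenever }\|z\|\le\tau M\rho(p).$$

Finally put $\varepsilon:=\min\{\frac14,\delta\tau c\}$.

*Step 2: one descent step.* Let $(x,y,\vartheta)\in O'$ with $\rho:=\rho(p)>0$, and let $t$ be $\varepsilon$-adapted to $p$. Define

$$z:=\operatorname*{argmin}_{z'}\Big\{q_t(p+Az')+\frac{\|z'\|^2}{2\tau\rho}\Big\}.$$

This minimizer is unique and depends continuously on $(t,p,A)$. It satisfies $z=-\tau\rho A^\top w$ for some $w\in\partial q_t(p+Az)$. As $\|w\|_1\le1$, we get $\|z\|\le\tau M\rho$ and $\|Az\|_\infty\le\rho/4$. Step 1 now yields $\|A^\top w\|\ge c$, so $\|z\|\ge\tau c\rho$. By convexity,

$$q_t(p+Az)\le q_t(p)+\langle w,Az\rangle\le q_t(p)-c\|z\|.$$

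Using (3.3) and $\varepsilon\rho\le\delta\|z\|$, we conclude that

$$\rho(\psi(x,y+z)+\vartheta)\le(1+\varepsilon)\rho-(c-\delta)\|z\|\le\rho-\frac{\|z\|}{\kappa}\le\Big(1-\frac{\tau c}{\kappa}\Big)\rho.\tag{3.4}$$

*Step 3: iteration along a family.* Choose a neighborhood $O$ so small that $(x,y',\vartheta)\in O'$ whenever $(x,y,\vartheta)\in O$ and $\|y'-y\|\le\kappa\rho(p)$. Given a continuous family in $O$, apply Lemma 2.1 on the subspace $\{\rho>0\}$ of $\Xi$ to the sets

$$A_i=\{v_i-u_i\ge\varepsilon\rho\},\qquad B_i=\{u_i-v_i\ge\varepsilon\rho\}.$$

This gives continuous adapted weights, and hence a continuous step $z(\xi)$. Since $\|z\|\le\tau M\rho$, the step extends continuously by zero to $\{\rho=0\}$.

Repeat the construction with $y+z$ in place of $y$. By (3.4) the step lengths add up to at most $\kappa$ times the initial residual, so all iterates stay in $O'$. Residuals and steps decrease geometrically, uniformly in $\xi$. The limit is continuous and satisfies (3.1). Thus $\operatorname{reg}_k\le\kappa_k$.

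*Step 4: the lower bound.* Suppose the system is $k$-regular with constant $\kappa$. Fix $\bar y\in Y$, and put $\bar p=\psi(\bar x,\bar y)$ and $A=\nabla_y\psi(\bar x,\bar y)$. Let $w\in N^k(\bar p)$, let $J$ be the set of pairs counted by $\operatorname{ind}w$, and let $\Xi=[-1,1]^J$, a point if $J=\emptyset$.

For a small $\varepsilon>0$, define $p(\xi)\in\Lambda$ by changing the following zero pairs of $\bar p$ and nothing else:

$$p_i(\xi)=\begin{cases}\varepsilon(\xi_i^+,\xi_i^-)&\text{if }i\in J,\\(0,\varepsilon)&\text{if }\gamma_i>0=\zeta_i,\\(\varepsilon,0)&\text{if }\zeta_i>0=\gamma_i.\end{cases}$$

Apply (3.1) to $x\equiv\bar x$, $y\equiv\bar y$ and $\vartheta(\xi)=p(\xi)-\bar p+\delta\operatorname{sign}w$, where $\delta\downarrow0$. The residual is at most $\delta$. Hence $\|\tilde y-\bar y\|\le\kappa\delta$, and $\tilde p:=\psi(\bar x,\tilde y)+\vartheta\in\Lambda$ satisfies, uniformly in $\xi$,

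$$\tilde p-p=\delta\operatorname{sign}w+A(\tilde y-\bar y)+o(\delta).\tag{3.5}$$

For small $\delta$, each block outside $J$ contributes a nonpositive amount to $\langle w,\tilde p-p\rangle$. This is clear for the blocks of $g$ and $h$. If $p_i\ne0$, then $\tilde p_i$ lies on the same half-axis, which is orthogonal to $(\gamma_i,\zeta_i)$. If $p_i=0$, then $\gamma_i,\zeta_i\le0$.

For $i\in J$ we have $\tilde u_i-\tilde v_i=\varepsilon\xi_i+O(\delta)$. By the Poincaré–Miranda theorem, all these differences vanish at some $\xi$. There $\tilde p_i=0$ for $i\in J$, so these blocks also contribute nonpositively. By (3.5),

$$0\ge\delta\|w\|_1-\kappa\delta\|A^\top w\|+o(\delta).$$

Thus $\|w\|_1\le\kappa\|A^\top w\|$, which proves $\kappa_k\le\kappa$. $\square$

**Corollary 3.4** (meaning of the C-type qualification). *Condition $(Q_d)$ holds on $Y$ if and only if, for some $\kappa$, one continuous map $\tilde y=R(x,y,\vartheta)$ satisfies (3.1) on a neighborhood of $\{\bar x\}\times Y\times\{0\}$.*

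*Proof.* Under $(Q_d)$, apply Theorem 3.2 with $k=n+m+\dim E$ to the identity family on $\Xi=O$. Conversely, composition with $R$ gives $k$-regularity for every $k$. $\square$

### 3.2. Where the scale stops

Fix a feasible point $(\bar x,\bar y)$ and put $\bar p=\psi(\bar x,\bar y)$. For $w\in N^k(\bar p)$ let

$$\nu(w):=\#\{j\mid\alpha_j>0\}+\#\{i\mid\gamma_i\zeta_i>0\}.$$

The coordinates occurring in this count are called *signed*. A *carrier* of $w$ consists of the signed coordinates, all coordinates of $h$, and one coordinate from each remaining pair. The last ones are chosen so that $w$ is supported on the carrier and $\bar p$ vanishes on it. A carrier exists and has $b+d+\nu(w)$ elements.

**Lemma 3.5** (minimal singular multipliers). *Let $w$ minimize $\nu$ among the nonzero singular vectors in $N^k(\bar p)$, and let $I$ be a carrier of $w$. If $\nu(w)\ge1$, then every singular vector of $E$ supported on $I$ is a multiple of $w$.*

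*Proof.* Otherwise some nonzero singular $w'$ supported on $I$ vanishes in a signed coordinate of $w$. Move along the segment from $w$ to $w'$ until a signed coordinate first vanishes. The vector reached is nonzero and singular, belongs to $N^k(\bar p)$, and has smaller $\nu$. $\square$

**Theorem 3.6** (length of the scale). *Let $r:=m-b-d\ge0$. Then $(Q_r)$ implies $(Q_d)$. If no component of $g$ is active, then $(Q_{\lceil r/2\rceil})$ implies $(Q_d)$. For $r\ge1$ neither threshold can be lowered.*

*Proof.* Suppose $(Q_d)$ fails, and take $w$ as in Lemma 3.5 with $k=d$. The singular vectors supported on a carrier form a space of dimension at least $\nu(w)-r$. Hence $\nu(w)\le r+1$.

If $\alpha\ne0$, then $\operatorname{ind}w\le r$. If $\alpha=0$, then $-w$ is also of C-type and $\operatorname{ind}w+\operatorname{ind}(-w)\le r+1$. One of these two indices is at most $\lceil r/2\rceil\le r$.

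For sharpness, take the pairs $(u_i,v_i)\in\mathcal C$ themselves as unknowns, at the origin. With $d=r$ and the constraint $\sum_i(u_i+v_i)\ge0$, all nonzero singular C-type multipliers have index $r$. With $d=r+1$, $s=\lceil r/2\rceil$ and the constraint $\sum_{i\le s}(u_i+v_i)=\sum_{i>s}(u_i+v_i)$, they have index $s$ or $r+1-s\ge s$. $\square$

**Remark 3.7.** For $a=r=0$, condition $(Q_d)$ says that all square matrices with rows $\nabla_yh_j$ and $t_i\nabla_yG_i+(1-t_i)\nabla_yH_i$ are nonsingular. Here $t_i\in[0,1]$ on biactive pairs, and $t_i$ selects the active function on the others. Clarke's implicit function theorem [3] then applies. So this case recovers, for complementarity systems, the Dontchev–Rockafellar equivalence of the Aubin property and strong regularity [7], which was extended to $C^2$-cone reducible sets in [15].

## 4. Sensitivity analysis of minimax value functions

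Let $\Xi\ne\emptyset$ be compact with $\dim\Xi\le k$, and let $\Xi_0\subset\Xi$ be closed, possibly empty. For $x$ near $\bar x$ let $e_x:\Xi_0\to S^c(x)$ be continuous, with $e_x\to e_{\bar x}$ uniformly as $x\to\bar x$. Put

$$\Gamma(x):=\{y\in C(\Xi,S^c(x))\mid y=e_x\text{ on }\Xi_0\},\qquad\mu(x):=\inf_{y\in\Gamma(x)}\ \max_{\xi\in\Xi}F(x,y(\xi)).$$

We call $\mu$ a *minimax value function of dimension at most $k$* at $\bar x$ if the usual linking condition holds:

$$\sup_{\xi\in\Xi_0}F(\bar x,e_{\bar x}(\xi))<\mu(\bar x)<\infty.\tag{4.1}$$

A one-point $\Xi$ with $\Xi_0=\emptyset$ gives $\mu^c$. The pair $\Xi=[0,1]$, $\Xi_0=\{0,1\}$ gives the mountain pass level [1]. Under $(Q_k)$, Theorem 3.2 provides suitable $e_x$ for any given $e_{\bar x}$.

**Theorem 4.1** (sensitivity via multipliers of index at most $k$). *Let $S^c$ be uniformly bounded around $\bar x$, and let $(Q_k)$ hold on $S^c(\bar x)$. Then every minimax value function $\mu$ of dimension at most $k$ is Lipschitz continuous around $\bar x$. Its Clarke subdifferential satisfies $\emptyset\ne\bar\partial\mu(\bar x)\subset\operatorname{co}D$, where $D$ consists of the vectors*

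$$\nabla_xF(\bar x,y)+\nabla_x\psi(\bar x,y)^\top w$$

*with $y\in S^c(\bar x)$, $F(\bar x,y)=\mu(\bar x)$, $w\in N^k(\psi(\bar x,y))$ and $\nabla_yF(\bar x,y)+\nabla_y\psi(\bar x,y)^\top w=0$.*

*Proof. Step 1: continuity at $\bar x$.* For $x$ near $\bar x$, the set $S^c(x)$ lies in any given neighborhood of $Y:=S^c(\bar x)$. Theorem 3.2 thus gives a constant $C$ with the following property. Let $x,x'$ be near $\bar x$, let $y\in C(\Xi,S^c(x))$, and let $z\in C(\Xi,\mathbb R^m)$ be uniformly small. Then there is $y'\in C(\Xi,S^c(x'))$ with

$$\|y'(\xi)-y(\xi)\|\le C(\|x'-x\|+\|z(\xi)\|),\qquad y'=y+z\ \text{ wherever }y+z\in S^c(x').\tag{4.2}$$

Take for $z$ a Tietze extension of $e_{x'}-e_x$ with the same uniform bound. Then (4.2) carries $\Gamma(x)$ into $\Gamma(x')$. Hence $\mu$ is finite near $\bar x$ and continuous at $\bar x$.

*Step 2: relaxing the boundary condition.* We claim that there is $\delta>0$ such that, for $x$ near $\bar x$,

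$$\mu(x)\le\max_\xi F(x,y(\xi))\quad\text{if }y\in C(\Xi,S^c(x))\text{ and }\|y-e_x\|\le\delta\text{ on }\Xi_0.\tag{4.3}$$

Choose $c_0<c_1$ strictly between the first two quantities in (4.1). For small $\delta$ and $x$ near $\bar x$, we have $\mu(x)>c_1$, and $F(x,y)<c_0$ on $\Xi_0$. Extend $e_x-y$ from $\Xi_0$ to a map $z$ with $\|z\|\le\delta$ that vanishes where $F(x,y)\ge c_0$.

Then (4.2) with $x'=x$ gives $y'\in\Gamma(x)$. For small $\delta$ it differs from $y$ only where $F(x,y')<c_1$. The maximum of $F(x,y')$ is at least $\mu(x)>c_1$, so it is attained where $y'=y$. This proves (4.3). Combining (4.3) with (4.2) for $z=0$ proves the Lipschitz continuity of $\mu$.

*Step 3: an auxiliary system.* The set $D$ is compact by $(Q_k)$. Fix $\eta\in\mathbb R^n$ and a real $\theta$ with $\theta>\langle x^*,\eta\rangle$ for all $x^*\in D$. Consider the system in the unknowns $(y,s)$ with parameters $(x,c,s_*)$ given by

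$$\psi(x+s\eta,y)\in\Lambda,\qquad F(x+s\eta,y)-\theta s\le c,\qquad s_*-s\le0.\tag{4.4}$$

At the parameter $(\bar x,\mu(\bar x),0)$ it satisfies $(Q_k)$ on the compact set $Y':=\{y\in Y\mid F(\bar x,y)\le\mu(\bar x)\}\times\{0\}$. Indeed, a singular multiplier $(w,\lambda_0,\lambda_1)$ has $\lambda_0,\lambda_1\ge0$ and

$$\lambda_0\nabla_yF+\nabla_y\psi^\top w=0,\qquad\langle\lambda_0\nabla_xF+\nabla_x\psi^\top w,\eta\rangle=\lambda_0\theta+\lambda_1.$$

If $\lambda_0>0$, then $F(\bar x,y)=\mu(\bar x)$, and division by $\lambda_0$ contradicts the choice of $\theta$. So $\lambda_0=0$, whence $w=0$ and $\lambda_1=0$. By Theorem 3.2, system (4.4) is $k$-regular around $Y'$ with some constant $\kappa>1$.

*Step 4: moving a family in the direction $\eta$.* Let $x$ be near $\bar x$ and let $\bar s>0$ be small. Take $y_0\in\Gamma(x)$ for which $c:=\max_\xi F(x,y_0(\xi))$ is close to $\mu(x)$, and put $s_0\equiv0$. By compactness and Step 1, the range of $(y_0,s_0)$ is close to $Y'$.

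Suppose that continuous maps $(y_l,s_l)$ satisfy the first two constraints in (4.4), with $0\le s_l\le\bar s$ and $\|y_l-y_0\|\le\kappa s_l$. For $s_*:=s_l+(\bar s-s_l)/\kappa$ the residual of (4.4) is $(\bar s-s_l)/\kappa$. So $k$-regularity gives a continuous solution $(y_{l+1},s_{l+1})$ with

$$\|(y_{l+1},s_{l+1})-(y_l,s_l)\|\le\bar s-s_l\le\kappa(s_{l+1}-s_l).$$

The induction hypotheses persist, so the iterates stay near $Y'$. Also $\bar s-s_l\le(1-1/\kappa)^l\bar s$. Hence $y_l$ converges uniformly to some $y\in C(\Xi,S^c(x+\bar s\eta))$ with $F(x+\bar s\eta,y)\le c+\theta\bar s$ and $\|y-y_0\|\le\kappa\bar s$. Applying (4.3) and letting $c\to\mu(x)$, we obtain

$$\mu(x+\bar s\eta)\le\mu(x)+\theta\bar s.$$

The Clarke directional derivative of $\mu$ at $\bar x$ is therefore at most the support function of $D$. This forces $D\ne\emptyset$ and proves the inclusion. $\square$

In particular, $\mu$ is strictly differentiable at $\bar x$ when $D$ is a singleton. We next prove a converse.

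**Theorem 4.2** (necessity of $(Q_k)$). *Assume that $\{y\mid\rho(\psi(\bar x,y))\le\varepsilon_0\}$ is bounded for some $\varepsilon_0>0$. The following are equivalent.*

*(a) $(Q_k)$ holds on $S^c(\bar x)$.*

*(b) For every $\hat\psi$ close enough to $\psi(\bar x,\cdot)$ in the uniform $C^1$ norm, and every $C^1$ objective, all minimax value functions of dimension at most $k$ over $\hat S(\vartheta):=\{y\mid\hat\psi(y)+\vartheta\in\Lambda\}$ at $\vartheta=0$ are Lipschitz continuous around $0$.*

*(c) Statement (b) holds with "continuous at $0$" in place of "Lipschitz continuous around $0$".*

*Proof.* By compactness and the closed graph of $N^k$, property (a) survives small $C^1$ perturbations. So Theorem 4.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial.

Let $(Q_k)$ fail at $\bar y$, and put $A=\nabla_y\psi(\bar x,\bar y)$. Take $w$ and $I$ as in Lemma 3.5. If $\alpha=0$ and no pair has two negative entries, replace $w$ by $-w$, which has index zero. Let $J$ be the set of pairs counted by $\operatorname{ind}w$.

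Choose $\hat p\in\Lambda$ close to $\bar p$ that vanishes exactly on the coordinates in $I$. A cutoff on a small ball produces $\hat\psi$, arbitrarily $C^1$-close to $\psi(\bar x,\cdot)$, such that

$$\hat\psi(y)=\hat p+A(y-\bar y)+\|y-\bar y\|^2w$$

on a ball $U$ around $\bar y$. Shrink $U$ so that, for $y\in U$ and small $\vartheta$, the coordinates of $p:=\hat\psi(y)+\vartheta$ outside $I$ keep their strict signs. If such a $p$ lies in $\Lambda$ and its pairs in $J$ vanish, then inspection of the blocks gives

$$0\ge\langle w,p\rangle=\|w\|^2\|y-\bar y\|^2+\langle w,\vartheta\rangle.\tag{4.5}$$

Choose a smooth $F$ with $F(y)=-\|y-\bar y\|^2$ near $\bar y$ and $F\ge1$ outside $U$.

If $J=\emptyset$, let $\Xi$ be a point and $\Xi_0=\emptyset$. Then (4.5) gives $\mu(0)=0$ and $\mu(\tau w)\ge1$ for small $\tau>0$, so (c) fails.

Let $J\ne\emptyset$. Then $w$ has a signed coordinate outside the pairs in $J$. Let $\pi\in\Lambda$ be the unit vector along that coordinate axis, so that $\langle w,\pi\rangle<0$. By Lemma 3.5, the rows of $A$ in $I$ define a map onto $w_I^\perp$. Hence $(y,t)\mapsto(\hat\psi(y)-t\pi)_I$ is a submersion at $(\bar y,0)$.

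For $\xi\in\Xi:=[-\delta,\delta]^J$, let $p(\xi)$ have the pairs $(\xi_i^+,\xi_i^-)$ for $i\in J$ and zeros elsewhere. A local $C^1$ right inverse of the submersion yields maps $y_\vartheta(\xi)$ and $t_\vartheta(\xi)$, continuous in $(\vartheta,\xi)$, with

$$(\hat\psi(y_\vartheta)+\vartheta)_I=(p(\xi)+t_\vartheta\pi)_I,\qquad\|y_0(\xi)-\bar y\|=O(\|\xi\|).$$

Pairing with $w$ gives $|\langle w,\pi\rangle|\,t_0(\xi)=\langle w,p(\xi)\rangle-O(\|\xi\|^2)$. For small $\delta$ this is positive when $\xi\ne0$. So $y_0$ maps $\Xi$ into $\hat S(0)$, and for small $\vartheta$ the restriction $e_\vartheta$ of $y_\vartheta$ to $\Xi_0:=\partial\Xi$ takes values in $\hat S(\vartheta)$. Also $F(y_0)\le0$ on $\Xi$, with strict inequality on $\Xi_0$.

By the Poincaré–Miranda theorem, each member of $\Gamma(\vartheta)$ passes through a point where all pairs in $J$ vanish. By (4.5), for $\vartheta=0$ this point is $\bar y$ or lies outside $U$. For $\vartheta=\tau w$ with small $\tau>0$ it lies outside $U$. Therefore $\mu(0)=0$, condition (4.1) holds, and $\mu(\tau w)\ge1$. Again (c) fails. $\square$

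**Example 4.3** (both features of the estimate are needed).

(i) Let $k\ge1$. Take $y=(u_i,v_i)_{i\le k}\in\mathcal C^k$ with $\sum_i(u_i+v_i)\le2$, and $F=x-\sum_i(u_i+v_i)$. Let $\Xi$ be the unit $\ell^1$-ball of $\mathbb R^k$, with $e_x(\xi)=(\xi_i^+,\xi_i^-)_i$ on its boundary. Every member of $\Gamma(x)$ passes through the origin, so $\mu(x)=x$. The origin is the only point at this level, and its only multiplier has index $k$. Thus $N^k$ cannot be replaced by $N^{k-1}$ in $D$.

(ii) For $F=xy-(y^2-1)^2$ and paths from $-2$ to $2$ in $[-2,2]$, the function $\mu$ is convex with $\partial\mu(0)=[-1,1]$, while $D=\{-1,1\}$. So for $k\ge1$ the convex hull cannot be dropped, even for the limiting subdifferential.

## 5. Applications to two-level value functions

We now let the data of an optimistic bilevel program depend on a finite-dimensional perturbation $\omega$. In this section $g$ denotes the lower-level constraints. Put $X:=\{x\mid\mathcal G(x)\le0\}$ and

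$$S(\omega,x):=\operatorname*{argmin}_y\{f(\omega,x,y)\mid g(\omega,x,y)\le0\},\qquad\varphi_o(\omega,x):=\min_{y\in S(\omega,x)}F(\omega,x,y).$$

Let $\varphi_p$ be the corresponding maximum. The functions $F,\mathcal G$ are $C^1$, and $f,g$ are $C^2$. With $\mathcal L:=\nabla_yf+\nabla_yg^\top\lambda$, the KKT reformulation has the feasible set

$$Z(\omega):=\{z=(x,y,\lambda)\mid\mathcal G(x)\le0,\ \mathcal L=0,\ (\lambda_i,-g_i)\in\mathcal C\text{ for all }i\}.\tag{5.1}$$

This is a system (1.1) with parameter $\omega$ and unknown $z$. We assume the following around $\bar\omega$.

- **(B1)** $X$ is nonempty and compact, and $f,g$ are convex in $y$. The lower-level feasible sets are uniformly bounded over $x\in X$, and Slater's condition holds at $(\bar\omega,x)$ for all $x\in X$.
- **(B2)** $F$ is quasiconvex in $y$.
- **(B3)** System (5.1) satisfies $(Q_0)$ on $Z(\bar\omega)$.

Condition (B3) follows from MPEC-LICQ for (5.1). Where no upper-level constraint is active, it is condition (5.4) of [5]. We do not assume condition (5.6) of [5], which is used there to obtain Lipschitz continuity of $\varphi_o$.

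By (B1), the sets $Z(\omega)$ are compact and uniformly bounded. The fiber of $Z(\omega)$ over $x\in X$ is the set of saddle points of the lower-level Lagrangian. It is nonempty and convex, and it projects onto $S(\omega,x)$.

**Lemma 5.1** (collapse of the scale for a convex follower). *Under (B1) and (B3), system (5.1) satisfies $(Q_k)$ on $Z(\bar\omega)$ for every $k$.*

*Proof.* We use a familiar monotonicity argument. For a singular C-type multiplier, the derivatives in $y$ and $\lambda$ give $\nabla_y\mathcal L\,\beta=\nabla_yg^\top\zeta$ and $\gamma=-\nabla_yg\,\beta$. Hence $\langle\gamma,\zeta\rangle=-\langle\beta,\nabla_y\mathcal L\,\beta\rangle\le0$. All products $\gamma_i\zeta_i$ are nonnegative, so they all vanish. The index is zero, and (B3) applies. $\square$

Write $X_c(\omega):=\{x\in X\mid\varphi_o(\omega,x)\le c\}$. The *barrier* between two decisions $x^0,x^1\in X$ is

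$$B(\omega):=\inf\{c\mid x^0\text{ and }x^1\text{ lie in one connected component of }X_c(\omega)\}.$$

More generally, the Čech cohomology groups $V_c(\omega):=\check H^*(X_c(\omega);\mathbb R)$ and their restriction maps record the levels at which basins and holes appear and disappear. Two such families $V,V'$ are *$\varepsilon$-interleaved* if there are homomorphisms $V'_{c+\varepsilon}\to V_c$ and $V_{c+\varepsilon}\to V'_c$ that commute with restrictions and whose composites are restrictions. The classical stability theorem [4] obtains interleavings from uniform closeness of the functions, which is not available here.

**Theorem 5.2** (Lipschitz stability of the sublevel topology of $\varphi_o$). *Let (B1)–(B3) hold.*

*(i) There is $\ell>0$ such that $V(\omega)$ and $V(\omega')$ are $\ell\|\omega-\omega'\|$-interleaved for all $\omega,\omega'$ near $\bar\omega$.*

*(ii) If $\max_{j=0,1}\varphi_p(\bar\omega,x^j)<B(\bar\omega)<\infty$, then $B$ is Lipschitz continuous around $\bar\omega$ and*

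$$\emptyset\ne\bar\partial B(\bar\omega)\subset\operatorname{co}\{\nabla_\omega F+\nabla_\omega\mathcal L^\top\beta-\nabla_\omega g^\top\zeta\}.$$

*The set on the right is formed over the C-stationary points of $F$ on $Z(\bar\omega)$ at level $B(\bar\omega)$ and their multipliers of index at most one.*

*Proof.* Lemma 5.1 and Corollary 3.4 give continuous maps $T_\omega:=R(\omega,\cdot,0)$ from a fixed neighborhood of $Z(\bar\omega)$ into $Z(\omega)$. They satisfy

$$\|T_\omega z-z\|\le C(\|z-z'\|+\|\omega-\omega'\|)\quad\text{for all }z'\in Z(\omega').\tag{5.2}$$

Let $Z_c(\omega):=\{z\in Z(\omega)\mid F\le c\}$. By (B2), the projection $Z_c(\omega)\to X_c(\omega)$ is a surjection of compact sets with convex fibers.

(i) By the Vietoris–Begle theorem [20, Theorem 6.9.15], a continuous surjection of compact metric spaces with acyclic fibers induces an isomorphism in Čech cohomology. The projections commute with inclusions, so it suffices to treat the sets $Z_c$.

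Put $\Delta:=\|\omega-\omega'\|$. By (5.2), for $\ell$ large enough, $T_{\omega'}$ maps $Z_c(\omega)$ into $Z_{c+\ell\Delta}(\omega')$, and symmetrically for $T_\omega$. The homotopy $T_\omega((1-t)z+tT_{\omega'}z)$ joins the inclusion to $T_\omega T_{\omega'}$. It moves points by $O(\Delta)$, so it stays in $Z_{c+2\ell\Delta}(\omega)$ for large $\ell$. The same holds with $\omega$ and $\omega'$ exchanged. The induced homomorphisms form the interleaving.

(ii) Fix $c_0$ strictly between $\max_j\varphi_p(\bar\omega,x^j)$ and $B(\bar\omega)$. Let $\Phi_j$ be the fiber of $Z(\bar\omega)$ over $x^j$, pick $z^j\in\Phi_j$, and put $e_\omega(j):=T_\omega z^j$. Let $\mu(\omega)$ be the mountain pass level of $F$ on $Z(\omega)$ with these endpoints.

Pick any $z^j_\omega\in Z(\omega)$ over $x^j$. For $\omega$ near $\bar\omega$ it is close to $\Phi_j$. Since $\Phi_j$ is convex, so is the whole segment $[z^j,z^j_\omega]$. The image of this segment under $T_\omega$ is thus a path from $e_\omega(j)$ to $z^j_\omega$ in $Z_{c_0}(\omega)$. We claim that

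$$\max\{B(\omega),c_0\}=\max\{\mu(\omega),c_0\}.\tag{5.3}$$

If $c$ exceeds the right-hand side, a path joins $z^0_\omega$ to $z^1_\omega$ in $Z_c(\omega)$. Projecting it gives $B(\omega)\le c$.

If $c$ exceeds the left-hand side, take the component of $X_c(\omega)$ that contains $x^0$ and $x^1$. Its preimage in $Z_c(\omega)$ is connected, because the projection is a closed map with connected fibers. So $z^0_\omega$ and $z^1_\omega$ are joined by polygonal lines with vertices in $Z_c(\omega)$ and arbitrarily short edges. Applying $T_\omega$ and (5.2) gives $\mu(\omega)\le c$. This proves (5.3).

Hence $\mu(\bar\omega)=B(\bar\omega)>c_0$, and Theorem 4.1 applies with $k=1$. By continuity $\mu>c_0$ near $\bar\omega$, so $B=\mu$ there. $\square$

**Example 5.3.** Let $X=[-1,1]$, $F=x+y$, $f=(x-\omega)y$, $g=(y-1,-y-1)$ and $\bar\omega=0$. Then $\varphi_o=x+1$ for $x<\omega$ and $\varphi_o=x-1$ for $x\ge\omega$. The uniform distance between $\varphi_o(\omega,\cdot)$ and $\varphi_o(0,\cdot)$ is $2$ for all small $\omega\ne0$.

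Conditions (B1) and (B2) are clear. A singular multiplier has $\zeta_1=\zeta_2$, and so $\zeta=0$ because one constraint is inactive. It also has $\gamma=(-\beta,\beta)$ and $\beta=-\nabla\mathcal G^\top\alpha$, where $\mathcal G=(x-1,-x-1)$. At $x=0$ we have $\alpha=0$, and at $x\ne0$ one $\gamma_i$ vanishes. In both cases the multiplier is zero, so (B3) holds.

The barrier between $-1$ and $1$ is $B(\omega)=1+\omega$. The only point of $Z(0)$ at level $1$ is $(x,y,\lambda)=(0,1,0)$. Its multiplier has $\beta=-1$ and $\gamma_1=\zeta_1=1$, so Theorem 5.2 returns $B'(0)=1$ exactly. This point is not M-stationary, and $y=1$ is not an optimistic response to $x=0$. Thus the sensitivity of a barrier of $\varphi_o$ can be carried by a C-stationary point of the auxiliary problem (P) of [5] that is excluded from the stationarity notions for the original problem (P$_o$).

**Remark 5.4.** Assumption (B2) cannot be omitted. Keep $X$ and $g$, and take $f=xy+\omega^2y^2$ and $F=-y^2$. Then (B1) and (B3) hold at $\bar\omega=0$, and $\varphi_o(0,\cdot)\equiv-1$. For small $\omega\ne0$, however, $X_c(\omega)$ is disconnected for all $c\in[-1,0)$, so assertion (i) fails.
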